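# Combining Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of Boolean functions can be joined to *every* efficiently learnable class by a Boolean connective without destroying distribution-free learnability. For algorithms that use the learner of the second class as a black box, we give an exact answer for each connective. A class can be joined under exclusive-or if and only if it has a constructive Ramsey property: from polynomially many unlabeled points one can efficiently list large subsets, on one of which the unknown concept is constant. Such a class can then be joined under all connectives. If running time is ignored, the property is equivalent to having large, almost monochromatic rectangles under every product distribution. A one-sided version of it characterizes disjunction and conjunction.

We then remove the black-box restriction for two basic classes. Assuming that learning with errors in dimension $\kappa$ is $2^{\kappa^{0.95}}$-hard, there is an efficiently learnable class whose disjunction with a *single halfspace* cannot be learned efficiently by any hypothesis representation. The same holds for conjunction or exclusive-or with a halfspace, and for exclusive-or with a parity function.

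**Key words:** Machine Learning, Closure Properties, Black-Box Reductions.

## 1 Introduction

This paper concerns the extent to which learning algorithms can be built from parts. We work in the distribution-free model of [V84]. Suppose that the classes $C$ and $D$ are each learnable in polynomial time, and that the target is $c\vee d$ or $c\oplus d$, with $c\in C$ and $d\in D$. Neither learning algorithm applies directly, because each concept corrupts the labels of the other.

Kearns, Li and Valiant [KLV94] asked how existing learning algorithms can be composed. They proved that if $C$ is learnable from negative examples alone, then $C\vee D$ is learnable for every learnable $D$. Their negative results on closure, which come from [PV88], restrict the form of the hypothesis. They therefore do not show where the boundary lies when any efficient hypothesis is allowed.

Our results are of three kinds: closure theorems, black-box converses to them, and a representation-independent hardness theorem.

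In Section 3 we prove two closure theorems. The first covers every connective. It applies when $C$ has a *selector*, an algorithm that lists subsets of an unlabeled sample so that the unknown concept is constant on one of them. The second covers disjunction and needs only a one-sided variant, which we call a *sieve*.

In Section 4 we show that these conditions are also necessary for algorithms that call the learner for $D$ as a black box, as the algorithm of [KLV94] does. Hence there are no further closure theorems of this type, and a black-box closure theorem for exclusive-or implies one for every connective. In Section 5 we give a combinatorial form of the selector condition, and show unconditionally that parity functions and halfspaces violate it.

In Section 6 we allow arbitrary algorithms. Under a subexponential learning with errors (LWE) assumption, we construct a learnable class that becomes unlearnable after disjunction with one halfspace. Figure 1 summarizes the outcome for three basic classes.

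| $C$ | $C\vee D$ and $C\wedge D$ | $C\oplus D$ |
|---|---|---|
| $k$-decision lists | YES | YES |
| Parity functions | YES, by [KLV94] | NO |
| Halfspaces | NO | NO |

*Figure 1: Is the combined class polynomially learnable for every polynomially learnable $D$? The NO entries use the LWE assumption of Section 6. Those in the last column hold unconditionally for black-box algorithms.*

The closest earlier hardness results concern intersections of halfspaces [KS09, DV21]. These need a growing number of halfspaces, and so leave open the possibility that each added halfspace costs only a polynomial. For exclusive-or, the hardness of a parity combined with a majority was conjectured in [BFKL93]. That conjecture has no counterpart for disjunction, since the disjunction of a parity and a majority is learnable by [KLV94].

Our conditions also differ from tolerance of one-sided noise. Monomials have a selector, whereas learning them under one-sided adversarial noise would give an algorithm for DNF (see [KK21]).

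## 2 Definitions and Notation

### 2.1 Distribution-free learning

**Classes.** A class is a union $C=\bigcup_n C_n$, where $C_n$ is a set of Boolean functions on $\{0,1\}^n$ with polynomial-size, polynomially evaluatable representations. A member of $C_n$ is also regarded as a function on longer strings, of which it reads the first $n$ bits. For a connective $\circ$, the class $C\circ D$ consists of the functions $c\circ d$.

**Learnability.** A learner receives labeled examples of the target, drawn from an arbitrary distribution. With probability $1-\delta$ it must output a polynomially evaluatable hypothesis of error at most $\epsilon$. A class is *polynomially learnable* if this can be done in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. Learning from positive examples alone, or negative examples alone, is defined as in [KLV94].

### 2.2 Black-box closure

**Subroutines.** Let $D$ be any set of Boolean functions on $\{0,1\}^{n'}$. A *subroutine of size $t$* for $D$ is a pair of oracles. LEARN takes $t$ labeled examples and $t$ random bits, and returns a $t$-bit name. EVAL takes a name and a point, and returns a bit. For every target in $D$ and every distribution, the named hypothesis must have error at most $1/10$ with probability at least $9/10$. A polynomial-time learner yields a subroutine of polynomial size.

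**Closure algorithms.** A *closure algorithm for $C$ under $\circ$* is given $n\le n'$, $t$, $\epsilon$ and $\delta$, and learns $C_n\circ D$ in time polynomial in $n'$, $t$, $1/\epsilon$ and $1/\delta$. Both the algorithm and its hypothesis may call LEARN and EVAL. It must succeed for every set $D$ and every subroutine of size $t$ for $D$, whether or not the oracles are efficiently computable.

If $C$ has a closure algorithm, then $C\circ D$ is polynomially learnable whenever $D$ is.

Negating $d$ or the output does not affect the existence of a closure algorithm. Negating $c$ replaces $C$ by its class of complements. Thus $\oplus$ and $\vee$ account for all connectives that depend on both arguments.

**Boosting.** We use two consequences of [S90, F95].

*Fact B1.* A polynomial-time algorithm that achieves an inverse polynomial advantage over random guessing under every distribution can be converted, as a black box, into a polynomial-time learner.

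*Fact B2.* Given a subroutine of size $t$ for $D$, there is a polynomial-time procedure FIT that takes a labeled sample of size $M$. It either fails or returns a majority vote of $O(\log M)$ names that is consistent with the sample. If some member of $D$ is consistent with the sample, FIT succeeds with probability at least $0.99$.

We call these votes *short hypotheses*. There are $2^{O(t\log M)}$ of them.

### 2.3 Selectors and sieves

The algorithms below are randomized. They receive $n$, an integer $\ell$, and a sequence of length $M$, where $M$ is a fixed polynomial in $n$ and $\ell$. They run in time polynomial in $n$ and $\ell$. An *$\ell$-set* is a set of $\ell$ positions in the sequence.

**Selectors.** A *selector* for $C$ receives $M$ unlabeled points and outputs a list of $\ell$-sets. For every sequence and every $c\in C_n$, with probability at least $1/2$ the function $c$ is constant on some listed set.

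**Sieves.** A *sieve* for $C$ receives $M$ labeled points. It outputs either the word "nonrandom" or a list of $\ell$-sets of positively labeled points. We require the following.

(i) For every sequence of points, if the labels are independent fair coins, it outputs "nonrandom" with probability at most $1/10$.

(ii) For every labeled sequence and every $c\in C_n$ that is 0 on all the negatively labeled points, with probability at least $1/2$ it either outputs "nonrandom" or lists a set on which $c$ is 0.

Neither definition mentions a second class.

### 2.4 Some representation classes

**$k$-decision lists:** For constant $k$, a sequence of pairs (term, bit), where each term has at most $k$ literals and the last term is empty. The first satisfied term gives the output. This class contains $k$CNF and $k$DNF [R87].

**Parity functions:** Affine functions over $GF(2)$. They are learnable from either kind of example alone, by taking affine hulls (see [HSW92]).

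**Halfspaces:** Linear threshold functions of the input bits.

## 3 Closure Theorems

Both theorems rest on the fact that it is enough to tell true labels from random ones. This is due to Vadhan [V17]; see also [KL18]. The proof uses the hybrid argument by which [KLV94] derives weak learning from group learning.

**Lemma 1** *Suppose a polynomial-time test accepts every sample of size $M$ labeled by a member of a class $F$ with probability at least $0.4$. Suppose also that it accepts every sequence of $M$ points with uniformly random labels with probability at most $0.2$. Then $F$ is polynomially learnable, using the test as a black box.*

**Proof:** Draw $M$ examples. Let $p_i$ be the probability of acceptance when the first $i$ keep their labels and the others are relabeled at random.

To predict the label of $x$, choose $i$ uniformly. Put $x$ in position $i$ with a random label $y$, keep the earlier labels, and randomize the later ones. Predict $y$ if the test accepts and $1-y$ otherwise. For a given $i$ the prediction is correct with probability $\frac12+p_i-p_{i-1}$, so the average advantage is at least $1/(5M)$.

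Now fix $i$, the other examples and all coins at random. The resulting hypothesis has advantage at least $1/(10M)$ with probability at least $1/(5M)$. Repeating and testing on fresh examples gives a weak learner, and Fact B1 applies. □

**Theorem 2** *If $C$ has a selector, then $C$ has a closure algorithm under every connective. The same algorithm learns all targets of the form "if $c(x)$ then $d_1(x)$ else $d_0(x)$", where each $d_b$ is a constant, a member of $D$, or the complement of a member of $D$.*

**Proof:** Given a sample, run the selector on the unlabeled points, and let $L$ bound the length of its list. Accept if, on some listed set, the labels are constant or FIT succeeds on the labels or on their complements.

Suppose the labels come from a target. On a set where $c$ is constant they are the values of $d_0$ or of $d_1$. So the test accepts with probability at least $0.99/2$.

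Suppose the labels are random. They are independent of the list, so the test accepts with probability at most $L\cdot 2^{O(t\log\ell)}\cdot 2^{-\ell}$. Since $L$ is polynomial in $n$ and $\ell$, this is below $0.2$ for some $\ell$ polynomial in $n$ and $t$. Now apply Lemma 1. □

**Corollary 3** *The following classes have closure algorithms under every connective:*

*(a) $k$-decision lists, for fixed $k$;*

*(b) polynomially evaluatable functions of polynomially many halfspaces in a fixed dimension, with coordinates written in binary.*

**Proof:** (a) Let $R=O(n^k)$ be the number of terms, and let $M=(R+1)\ell$. While some term is satisfied by at least one but fewer than $\ell$ of the remaining points, delete those points. Each term causes at most one deletion, so some points remain. For each term satisfied by a remaining point, list $\ell$ remaining points that satisfy it. The first such term in $c$ gives a set on which $c$ is constant.

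(b) In fixed dimension $e\ge2$, any $M$ points can be ordered in polynomial time so that every halfspace separates $O(M^{1-1/e})$ consecutive pairs [CW89]. A function of $s$ halfspaces then changes value $O(sM^{1-1/e})$ times along the order. Cut the order into blocks of length $\ell$. If $M$ is a large multiple of $(s\ell)^e$, the function is constant on some block. □

**Theorem 4** *If $C$ has a sieve, then $C$ has a closure algorithm under $\vee$.*

**Proof:** Run the sieve on the labeled sample, and accept if it says "nonrandom". Otherwise run FIT on each listed set together with all the negative examples, and accept if some run succeeds.

Let the target be $c\vee d$. Both $c$ and $d$ are 0 on the negative examples, and $d$ is 1 on any positive example where $c$ is 0. By (ii), the test accepts with probability at least $0.99/2$.

Now fix the points and label them at random. FIT can return a hypothesis $h$ only if $h$ is 1 at $\ell$ or more positions and all of these are labeled 1. For a fixed $h$ this has probability at most $2^{-\ell}$. The test therefore accepts with probability at most $0.1+2^{O(t\log M)-\ell}$, which is below $0.2$ for a polynomial $\ell$. Apply Lemma 1. □

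## 4 Converses to the Closure Theorems

We now extract a selector or a sieve from any closure algorithm. The idea is to give the algorithm a subroutine that reveals nothing until it is shown many correctly labeled positive examples of $d$ at once.

Let $B$ be a closure algorithm for $C$ under $\circ$, where $\circ$ is $\oplus$ or $\vee$. Fix $n$ and $\ell$. A point will be a pair $(x,\tau)$, with $x\in\{0,1\}^n$ and a *tag* $\tau\in\{0,1\}^{2m}$. Put $t=200\ell m$ and $\epsilon=\delta=1/20$.

Let $Q$ bound the time needed to run $B$ and then evaluate its hypothesis on one test example. Taking $m$ to be a large constant multiple of $n+\ell$ ensures that $4Q^22^{-m}\le0.01$. Note that $Q$ is polynomial in $n$ and $\ell$.

Let $\mu$ be a distribution on labeled points $(x,y)$. A *blind run* on $\mu$ draws $Q$ pairs from $\mu$ and gives them distinct, uniformly random tags. It runs $B$ on them for at most $Q$ steps, reserving the last pair as the test example. It answers oracle calls as follows.

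- If the positive examples in a call to LEARN have fewer than $2\ell$ distinct tags, it returns the list of these tags.
- Otherwise it *records* the first $2\ell$ of them and returns the empty list.
- EVAL applied to a list tests whether the tag of the point is in the list. On any other name it returns 0.

Let $\alpha(\mu)$ be the probability that the test label is predicted correctly. A blind run needs no knowledge of any $c\in C$.

**Lemma 5** *Let $c\in C_n$. If $\circ$ is $\vee$, assume that $c(x)\le y$ on the support of $\mu$. Then with probability at least $0.89-\alpha(\mu)$, a blind run records $2\ell$ tags that all belong to drawn pairs with $y\ne c(x)$.*

**Proof:** Choose a random permutation $\Pi$ of $\{0,1\}^{2m}$ and a random $m$-bit password. Call the tags $\Pi(0^mv)$ *valid*. Let $d(x,\tau)=1$ exactly when $\tau$ is valid, and let $D=\{d\}$.

The true oracles differ from the blind ones in two ways. If the $2\ell$ recorded tags are all valid, LEARN returns the password. On the password, EVAL computes $d$.

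These oracles form a subroutine for $D$. Consider $t+1$ correctly labeled examples. One of them is misclassified by the hypothesis learned from the others only if its tag is valid, its tag occurs once, and at most $2\ell$ distinct valid tags occur in all. By symmetry the expected error is at most $2\ell/(t+1)\le1/100$, and Markov's inequality gives the requirement.

To generate an example, draw $(x,y)$ from $\mu$ and $v$ uniformly. Attach the tag $\Pi(0^mv)$ if $y\ne c(x)$, and $\Pi(1^mv)$ otherwise. Then $c\circ d$ takes the value $y$. So with the true oracles, the test label is predicted with probability at least $0.9$.

Except with probability $Q^22^{-m}$, the $Q$ strings $v$ are distinct. In that case the tags are distinct, uniform, and independent of the pairs, so we may couple the true run with a blind run on the same examples and coins.

Given the examples, any other fixed tag is valid with probability at most $2^{1-m}$, and the password is uniform. Hence, except with probability $3Q2^{-m}$, the blind run mentions neither the password nor a valid tag outside the examples. The two runs then coincide unless the event in the lemma occurs. That event must therefore have probability at least $0.9-\alpha(\mu)-0.01$. □

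**Theorem 6** *The following are equivalent:*

*(a) $C$ has a closure algorithm under $\oplus$;*

*(b) $C$ has a closure algorithm under every connective;*

*(c) $C$ has a selector.*

**Proof:** By Theorem 2 it remains to derive (c) from (a). Given $M=100Q^2$ points, let $\mu$ choose a uniform position and label its point with a fresh coin. Then $\alpha(\mu)=1/2$.

The drawn positions are distinct with probability at least $0.99$. By Lemma 5, with probability at least $0.38$ some record gives $2\ell$ distinct positions at which $c(x)=1-y$.

For each record that gives $2\ell$ distinct positions, list $\ell$ of them that received the same coin. For the record just described, $c$ is constant on the listed set. Two independent runs raise the success probability above $1/2$. □

**Theorem 7** *$C$ has a closure algorithm under $\vee$ if and only if $C$ has a sieve.*

**Proof:** (If) This is Theorem 4.

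(Only if) Let $M=10^4Q^2$, and let $\mu$ be uniform on the given labeled sequence. Using repeated blind runs, estimate $\alpha(\mu)$ to within $0.04$ with probability $0.99$. If the estimate is at least $0.6$, output "nonrandom". Otherwise make five more runs, and list $\ell$ positions from each record that gives $2\ell$ distinct positively labeled positions.

For (i), let the labels be random. Unless the test position also occurs among the other draws, its label is independent of the prediction. So the expectation of $\alpha(\mu)$ is at most $\frac12+Q/M$. Changing one label changes $\alpha(\mu)$ by at most $Q/M$. By McDiarmid's inequality, $\alpha(\mu)>0.55$ with probability at most $e^{-32}$, and (i) follows.

For (ii), if $\alpha(\mu)\ge0.65$ then the output is "nonrandom" with probability at least $0.99$. Otherwise, by Lemma 5, each run records $2\ell$ distinct positions with $y\ne c(x)$ with probability at least $0.23$. At these positions $y=1$ and $c(x)=0$. One of the five runs succeeds with probability above $0.7$. □

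The subroutine in Lemma 5 ignores negative examples. Both converses therefore remain true if closure is required only for subroutines that use positive examples alone.

## 5 Equivalence of Selectors and Large Rectangles

Call a selector *unrestricted* if $M$ and the length of the list are polynomial but the running time is arbitrary. Whether one exists is a Ramsey-type question, in the spirit of [EH89]. Its answer is a variant of the product-distribution rectangle bound of communication complexity [IW10].

We say that $C$ *has large rectangles* if there is a polynomial $P$ with the following property. For all $n$, all $\eta\in(0,1)$, and all distributions $\mu$ on $\{0,1\}^n$ and $\pi$ on $C_n$, there are sets $U$ and $V$ and a bit $b$ such that
$$\mu(U),\ \pi(V)\ge \frac1{P(n,1/\eta)}\qquad\text{and}\qquad \Pr[c(x)\ne b\mid x\in U,\ c\in V]\le\eta .$$
Here $x$ and $c$ are drawn independently from $\mu$ and $\pi$.

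**Theorem 8** *$C$ has an unrestricted selector if and only if it has large rectangles.*

**Proof:** (If) Put $\eta=1/(2\ell)$, $P=P(n,2\ell)$ and $M=\ell P$, and let $\mu$ be uniform on the given sequence. For any $\pi$, the set $U$ contains at least $\ell$ positions. A concept drawn from $\pi$ is constant on a random $\ell$-set of these with probability at least $(1-\ell\eta)/P=1/(2P)$.

By the minimax theorem, a single distribution on $\ell$-sets achieves probability $1/(2P)$ for every $c$. List $2P$ independent draws from it.

(Only if) Let $L$ bound the list length, and choose $\ell\ge(2/\eta)\ln(4L)$ polynomial in $n$ and $1/\eta$. For a sequence $s$ of points, let $V_b(s)$ be the set of concepts equal to $b$ throughout $s$. Call $s$ *$b$-good* if $\pi(V_b(s))\ge1/(4L)$.

Averaging the selector's guarantee over $\pi$ shows that any $M$ points contain a subsequence of length $\ell$ that is $b$-good for some $b$. By a union bound, there is a fixed $b$ for which $\ell$ independent draws from $\mu$ are $b$-good with probability at least $1/(2M^\ell)$.

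For a $b$-good sequence $s$, let
$$U(s)=\{x:\ \pi(V_b(sx))\ge(1-\eta)\,\pi(V_b(s))\}.$$
The rectangle $U(s)\times V_b(s)$ has error at most $\eta$. Let $\gamma$ be the largest value of $\mu(U(s))$ over $b$-good $s$.

Every prefix of a $b$-good sequence is $b$-good. In a $b$-good sequence of length $\ell$, at most $\ln(4L)/\eta\le\ell/2$ points lie outside the set $U$ of the prefix before them. Therefore $1/(2M^\ell)\le2^\ell\gamma^{\ell/2}$, which gives $\gamma\ge1/(8M^2)$. □

**Theorem 9** *Neither parity functions nor halfspaces have an unrestricted selector. Hence neither class has a closure algorithm under $\oplus$.*

**Proof:** For any polynomial $M$ we give $M$ points and a random concept that is constant on each fixed $\ell$-set with superpolynomially small probability.

For parity functions take $\ell=\lfloor\sqrt n\rfloor$. With high probability, any $\ell$ of $M$ random points are linearly independent. A random parity is constant on them with probability $2^{1-\ell}$.

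For halfspaces take $\ell=n$. With high probability, $M$ random points of $\{\pm1\}^n$ have pairwise inner products $O(\sqrt{n\log n})$ in absolute value. Every signed sum of an $\ell$-set $I$ then has length at most $\Lambda=O(\ell(n\log n)^{1/4})$. Let $w$ be a standard Gaussian vector, and consider
$$H(w)=\sum_{x\in I}|\langle w,x\rangle|-\Big|\sum_{x\in I}\langle w,x\rangle\Big| .$$
This function is $2\Lambda$-Lipschitz and has mean at least $\ell\sqrt{2n/\pi}-\Lambda$. It vanishes if the halfspace with normal $w$ is constant on $I$. By Gaussian concentration this has probability $\exp(-\Omega(\sqrt{n/\log n}))$. □

By [KLV94], parity functions have closure algorithms under both $\vee$ and $\wedge$. These two kinds of closure together are thus strictly weaker than closure under $\oplus$.

## 6 A Negative Result for Arbitrary Algorithms

The results above do not exclude an algorithm that exploits the internal structure of $D$. To exclude it we need a complexity assumption, since all our classes are polynomially learnable if P = NP. We use a subexponential form of the learning with errors assumption [R09].

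**Assumption LWE.** Let $q=q(\kappa)$ be polynomially bounded and let $\sigma\ge\sqrt\kappa/q$. Let $A$ be a uniform matrix over $\mathbb Z_q$ with $\kappa$ rows, let $s\in\mathbb Z_q^\kappa$ be uniform, and let $e$ have independent $N(0,\sigma^2)$ entries. For large $\kappa$, no circuit of size $2^{\kappa^{0.95}}$ distinguishes $(A,\ A^{\top}s/q+e \bmod 1)$ from $(A,\text{ uniform})$ with advantage $2^{-\kappa^{0.95}}$.

Real numbers are kept to $\kappa^2$ bits. As is customary, we suppress the resulting negligible errors.

**Theorem 10** *Under Assumption LWE there are classes $D$ and $D'$, each polynomially learnable from positive examples, such that none of*
$$\text{Halfspaces}\vee D,\qquad \text{Halfspaces}\oplus D,\qquad \text{Parities}\oplus D'$$
*is polynomially learnable, by any polynomially evaluatable hypothesis class.*

Taking complements gives the corresponding statement for conjunction with a halfspace. By Theorem 4, the assumption also implies that halfspaces have no sieve.

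We first outline the proof. The target is a decryption function. One halfspace computes it on all ciphertexts except certain outliers, and a concept of $D$ corrects the halfspace on the outliers. We show that any large set consisting only of certified outliers reveals the key, so that $D$ is learnable. When the outliers are mixed with the other ciphertexts, nothing useful is revealed.

The use of a low-degree polynomial to compute a periodic function near the mean comes from hardness proofs for agnostic learning [D16, T23]. There the outliers serve as noise. Here they must form a class that is learnable under every distribution.

### 6.1 The target function

For a large integer $k$, put
$$p=\lceil\log_2 8k\rceil,\quad T=\lceil3\sqrt{pk}\,\rceil,\quad K=\lceil k^{0.6}\rceil,\quad \nu=pk2^k,\quad N=(\nu+p+1)^{2pT}.$$
Thus $\log N=\Theta(k^{1.5}\log^{1.5}k)$. In this section "polynomial" and "negligible" refer to $N$.

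A *coordinate* is a pair in $\{1,\dots,k\}\times GF(2^k)$. Fix distinct field elements $\xi_1,\dots,\xi_k$. A *key* is a set of coordinates $J=\{(i,P(\xi_i)):i\le k\}$, where $P$ is a polynomial of degree less than $K$. There are $2^{Kk}$ keys, and any $K$ coordinates of a key determine it.

A *ciphertext* is a pair $(a,b)$. The string $a$ has $\nu$ bits and consists of a $p$-bit word $a_j$ for each coordinate $j$. The string $b$ is one more word.

Reading bits as signs, a word $u$ has value $\mathrm{val}(u)=\sum_{i=1}^p u_i2^{-i-1}$. This is the midpoint of one of $2^p$ equal cells of $[-\frac12,\frac12)$. Define
$$z=\sum_{j\in J}\mathrm{val}(a_j)-\mathrm{val}(b),\qquad S_i=\sum_{j\in J}a_{j,i},\qquad \rho=\sum_{i=1}^pS_i^2 .$$
Let $f_J(a,b)=1$ exactly when $z$ is at distance less than $\frac14$ from $\frac12+\mathbb Z$. We call $a$ an *outlier* for $J$ if $\rho>T^2$.

The *features* of a ciphertext are the values of all conjunctions of at most $2pT$ of its bits. There are at most $N$ of them. By the substitution method of [KLV94], a polynomial of degree $2pT$ in the bits is a linear function of the features.

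**Lemma 11** *For each key $J$ there are a halfspace $c_J$ and a parity function $c'_J$ of the features, both computable from $J$ in polynomial time, that equal $f_J$ whenever $a$ is not an outlier. Moreover $c_J\le f_J$ on all ciphertexts.*

**Proof:** Let $c_J=1$ exactly when
$$\prod_{j=-T}^{T}\Big(\big(z-j-\tfrac12\big)^2-\tfrac1{16}\Big)<0 .$$
The degree is $4T+2\le2pT$. The inequality holds exactly when $z$ is at distance less than $\frac14$ from one of the listed points $j+\frac12$. So $c_J\le f_J$. If $a$ is not an outlier then $|z|\le T$, and equality holds.

For $c'_J$, let $y_i=(S_i+k)/2$ count the ones among the bits summed in $S_i$. On non-outliers, $y_i$ ranges over at most $T+1$ consecutive integers. By Newton interpolation, the indicator of any one of these values agrees on that range with an integer combination of the $\binom{y_i}{j}$ for $j\le T$. This is an integer polynomial of degree at most $T$ in the $0/1$ bits.

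Since $f_J$ depends only on $y_1,\dots,y_p$ and $b$, it agrees on non-outliers with an integer polynomial of degree at most $pT+p$. Reduce this polynomial modulo 2. □

### 6.2 Outliers reveal the key

Put $m=\lceil\sqrt k\rceil$ and $r=4m+2$. Given a distribution $\mu$ on strings $a$, call a set of at most $r$ bit positions *heavy* if the product of its signs has mean greater than $2^{-K}$ in absolute value. Call a coordinate *exposed* if one of its bits belongs to a heavy set.

**Lemma 12** *Let $k$ be large. If $\mu$ is supported on outliers for $J$, then at least $K$ coordinates of $J$ are exposed.*

**Proof:** Let $R=6\sqrt{pmk}$, and let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. Define
$$g=\mathrm{Ch}_m\Big(1+\frac{2(T^2-\rho)}{R^2}\Big),\qquad \phi=(\rho-T^2)\,g^2 .$$
Then $\phi$ has degree at most $r$ in the $pk$ bits of $J$, and $\phi\ge0$ on outliers. Suppose that fewer than $K$ coordinates of $J$ are exposed. We show that $\mathbf E_\mu\,\phi<0$, a contradiction.

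**Step 1.** Fix the bits of the exposed coordinates arbitrarily, and let the bits of the other $k'\ge k/2$ coordinates of $J$ be uniform. We claim that $\phi$ then has mean at most $-1$.

For $\rho\ge T^2$ we have $g^2\le1+(4\rho/R^2)^{2m}$, because $|\mathrm{Ch}_m(x)|\le1$ on $[-1,1]$ and $|\mathrm{Ch}_m(x)|\le|2x|^m$ elsewhere. By the inequalities of Minkowski and Khintchine,
$$\|\rho\|_{2m}\le\sum_i\|S_i\|_{4m}^2\le p\,(K+2\sqrt{mk})^2\le R^2/4 .$$
Since $\rho\le pk^2$, the positive part of $\phi$ has mean at most $2pk^2$.

Next let $E$ be the event $\rho\le T^2/4$. We have $\mathrm{Ch}_m(1+x^2)\ge\frac12(1+x)^m$ for $x\ge0$. Taking $x=T/R$ shows that $g^2\ge\frac14e^{\sqrt m/2}$ on $E$.

To bound the probability of $E$, let $\beta_i$ be the contribution of the fixed bits to $S_i$, so that $|\beta_i|\le K$. Tilt the free bits in $S_i$ independently to have mean $-\beta_i/k'$. Under the tilted measure $\rho$ has mean at most $pk$, so $E$ has probability at least $\frac12$. The density of the tilted measure has second moment
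$$\prod_i\big(1+\beta_i^2/k'^2\big)^{k'}\le e^{2pK^2/k}.$$
By Cauchy–Schwarz, $E$ has probability at least $\frac14e^{-2pK^2/k}$ under the uniform measure.

The mean of $\phi$ is therefore at most
$$2pk^2-\frac{3T^2}{64}\exp\Big(\frac{\sqrt m}2-\frac{2pK^2}{k}\Big).$$
Here $\sqrt m\ge k^{1/4}$ and $pK^2/k=O(k^{0.2}\log k)$, which proves the claim.

**Step 2.** Expand $\phi$ as a multilinear polynomial in the signs. The monomials lying entirely within exposed coordinates add up to the conditional mean of Step 1. They contribute at most $-1$ to $\mathbf E_\mu\,\phi$.

No other monomial is heavy. There are at most $(pk+1)^r$ monomials, and each coefficient is at most $\max|\phi|\le pk^2(2k)^{2m}$ in absolute value. These monomials contribute at most $2^{-K}2^{O(\sqrt k\log k)}<1$. Hence $\mathbf E_\mu\,\phi<0$. □

### 6.3 The learnable class

Lemma 12 is useful only if few coordinates are exposed in all. We arrange this by admitting only a sparse, certified set of strings $a$. Signatures were used to restrict examples in [AK95]. We need instead a simulatable verifiable random function [CL07].

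*Fact C.* Under Assumption LWE, a polynomial-time setup algorithm produces a public key and a secret key. The secret key defines a function $F:\{0,1\}^{k^2}\to\{0,1\}^\nu$, and allows one to compute $F(u)$ together with a certificate. A deterministic polynomial-time verifier checks certificates against the public key. The following hold.

(i) Except with negligible probability, an honest certificate is accepted.

(ii) Except with negligible probability over the setup, no certificate is accepted for any $(u,v)$ with $v\ne F(u)$.

(iii) A polynomial-time simulator can produce a public key and then certify arbitrary pairs. For polynomially many distinct inputs chosen in advance, the real public key, values and certificates are computationally indistinguishable from a simulated public key, uniform values and simulated certificates.

The construction is standard. Let $F$ be a pseudorandom function [GGM86]. The public key holds a statistically binding commitment [N91] to the key of $F$, and a reference string for a statistically sound, multi-theorem noninteractive zero-knowledge proof system for NP. Such a system exists under LWE [PS19, FLS99]. A certificate proves that the committed key maps $u$ to $v$. For (iii), first simulate the proofs, then commit to zero instead, and then replace $F$ by a random function.

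Put $\ell=8^K$ and $W=8k^24^K$. A *header* $h$ consists of a public key and a function $G:\{0,1\}^{k^2}\to\{0,1\}^\nu$ from an $\ell$-wise independent family with polynomial-size descriptions. Call $(u,a)$ *certifiable* if some certificate for $(u,a\oplus G(u))$ is accepted. A header is *good* if both of the following hold.

- Each $u$ has at most one certifiable $a$.
- For any $\ell$ certifiable pairs with distinct $u$, the uniform distribution on their strings $a$ exposes at most $rW$ coordinates.

The proof of the next lemma is a counting version of Chang's lemma [C02].

**Lemma 13** *A random header is good except with negligible probability.*

**Proof:** Fix a setup for which (ii) holds. The only string that can be certifiable for $u$ is $F(u)\oplus G(u)$, and any $\ell$ of these strings are independent and uniform.

Fix $\ell$ values of $u$. Fix also $W$ sets of at most $r$ bit positions whose incidence vectors are linearly independent over $GF(2)$. The $\ell W$ resulting sign products are independent. By Hoeffding's inequality, all $W$ sets are heavy with probability at most $(2e^{-2^K/2})^W$.

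There are at most $2^{k^2\ell}(\nu+1)^{rW}$ choices, and $2(\nu+1)^r\le e^{2^K/4}$ for large $k$. The total probability is at most
$$2^{k^2\ell}e^{-2^KW/4}\le e^{-k^2\ell}.$$
Outside this event, the heavy sets are always spanned by fewer than $W$ of their number. Every heavy set lies in the union of the spanning sets, and this union meets at most $rW$ coordinates. □

A point of our domain consists of $N$ feature bits followed by a header, an input $u$, a ciphertext $(a,b)$ and a certificate. Its length is polynomial in $N$. The point is *$h$-valid* if its header is $h$ and its certificate for $(u,a\oplus G(u))$ is accepted.

For a good header $h$ and a key $J$, let $d_{h,J}=1$ exactly on the $h$-valid points with $f_J(a,b)\ne c_J(a,b)$. Here $c_J$ is evaluated on features recomputed from $(a,b)$. Let $D$ be the class of these concepts. Define $D'$ in the same way, using $c'_J$.

**Lemma 14** *$D$ and $D'$ are polynomially learnable from positive examples.*

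**Proof:** Draw a positive sample and read $h$ from any of its members.

Suppose the sample contains fewer than $\ell$ distinct values of $u$. Output the hypothesis that accepts the $h$-valid points whose pair $(u,b)$ occurs in the sample. Since $u$ determines $a$, this hypothesis has no false positives. It stores at most $\ell2^p$ pairs.

Otherwise take $\ell$ examples with distinct $u$. Find the coordinates that they expose by trying all sets of at most $r$ bit positions; there are at most $N$ such sets. Since $h$ is good, at most $rW=2^{O(K)}$ coordinates are exposed.

By Lemma 11, every positive example is an outlier. By Lemma 12, the exposed coordinates therefore include $K$ coordinates of $J$. Interpolating through every choice of $K$ exposed coordinates gives a list of $2^{O(K^2)}\le N$ keys that contains $J$.

Output the conjunction of the concepts $d_{h,J'}$, over all listed keys $J'$ that are consistent with the sample. The true concept is one of the conjuncts, so again there are no false positives.

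In both cases the hypothesis is consistent with the sample, and its description has polynomial length independent of the sample size. By Occam's razor [BEHW87], polynomially many examples suffice. The proof for $D'$ is identical. □

### 6.4 Hardness of the combination

Choose a random header $h$ and a uniform key $J$. Let $w$ be the $0/1$ indicator vector of $J$. Put $\kappa=\lceil k^{1.59}\rceil$ and $\sigma=\kappa^{-2}$, and let $q$ be a prime between $\kappa^3$ and $2\kappa^3$. Since $\kappa^{0.95}\ge k^{1.51}$, Assumption LWE applies to all circuits of size polynomial in $N$, and bounds their advantage by a negligible quantity.

Generate a point and a bit $y$ as follows.

1. Choose $y$ and $u$ uniformly. Put $a=F(u)\oplus G(u)$ and compute a certificate.
2. For each coordinate $j$, choose a real number $\tilde a_j$ uniformly in the cell named by $a_j$.
3. Draw $\eta$ from $N(0,4\sigma^2k)$. Let $b$ name the cell containing $\tilde b=\langle\tilde a,w\rangle+\eta+y/2 \bmod 1$.
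4. Fill in the header and the correct features.

The next proof uses the technique developed for LWE with short, entropic secrets [GKPV10, BLPRS13].

**Lemma 15** *Given polynomially many such points with their bits $y$, no polynomial-time algorithm predicts the bit of a fresh point with non-negligible advantage.*

**Proof:** We alter the experiment four times, each time changing the advantage negligibly.

**Step 1.** The inputs $u$ are distinct except with negligible probability. By Fact C(iii), we may make the strings $a$ uniform and simulate the certificates. Each $\tilde a$ is now uniform modulo 1. The whole experiment can be generated efficiently from the triples $(\tilde a,\tilde b,y)$.

**Step 2.** Without changing the distribution, write $\tilde a=U+e_2$ and $\eta=-2\langle e_2,w\rangle$, where $U$ is uniform and $e_2$ has independent $N(0,\sigma^2)$ entries. Replace $U$ by $A^{\top}s/q+e_1$, where $e_1$ is distributed as $e_2$. We use one matrix $A$ throughout, and fresh $s$ and $e_1$ for each example. Assumption LWE, applied to one example at a time, justifies this. Now, modulo 1,
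$$\tilde a=A^{\top}s/q+(e_1+e_2),\qquad \tilde b=\langle Aw,s\rangle/q+\langle e_1-e_2,w\rangle+y/2 .$$

**Step 3.** The Gaussian vectors $e_1+e_2$ and $e_1-e_2$ are independent, and $\langle e_1-e_2,w\rangle$ has distribution $N(0,2\sigma^2k)$ for every key. So the experiment depends on the key only through $Aw \bmod q$.

The map $w\mapsto Aw$ is a universal hash function, $w$ is uniform on $2^{Kk}$ values, and $q^\kappa\le2^{Kk/2}$. By the leftover hash lemma, we may replace $Aw$ by an independent uniform vector. The statistical cost is at most $2^{-Kk/4}$, which is negligible.

**Step 4.** Each pair $(\tilde a,\tilde b-y/2)$ is now an LWE instance for a matrix with one more column, with independent extra noise added. By Assumption LWE, we may replace these pairs by uniform ones.

In the final experiment the bits $y$ are independent of the points, so the advantage is zero. □

**Proof of Theorem 10:** Lemma 14 shows that $D$ and $D'$ are learnable. It remains to prove hardness.

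In the experiment above, rounding to cell midpoints changes $z$ by at most $(k+1)2^{-p-1}\le\frac18$. Also $|\eta|<\frac18$ except with negligible probability, and then $f_J(a,b)=y$. On valid points with correct features, Lemma 11 and the definition of $d_{h,J}$ give
$$c_J\vee d_{h,J}\;=\;c_J\oplus d_{h,J}\;=\;f_J .$$
Likewise the exclusive-or of $c'_J$ with the corresponding member of $D'$ equals $f_J$.

By Lemma 13, the header is good except with negligible probability. Once the header and the keys are fixed, the points are independent draws from a fixed distribution. A polynomial-time learner for any of the three combined classes would therefore predict $y$ with constant advantage. This contradicts Lemma 15. □

## 7 Concluding Remarks

Theorems 6 and 7 settle which classes can be combined with every learnable class by a black-box algorithm. For arbitrary algorithms we have proved less: the matching negative results cover halfspaces and parity functions, under Assumption LWE. We do not know whether a standard assumption implies that every class without a selector fails to combine under exclusive-or with some learnable class.

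The class $D$ of Theorem 10 is built for the purpose, and the theorem does not decide whether the intersection of two halfspaces is polynomially learnable. It shows that, under Assumption LWE, an algorithm for that problem must use more about the second halfspace than the fact that it can be learned.
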